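# Sharp iteration complexity of interior point methods in convex optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case number of Newton steps taken by Interior Point Methods (IPMs) on convex Optimal Control Problems (OCPs) with pure state and mixed constraints. With one full Newton step for each value of the barrier parameter $\epsilon$, the duality gap after $k$ steps is $O(k^{-2})$. This holds in function space and, with the same constant, on every sufficiently fine time mesh. It covers the primal method and, for linear inequalities, the primal-dual and Fischer–Burmeister methods. We assume neither strong convexity nor strict complementarity, and nothing about the order of the state constraints or the arcs of the solution. The proof rests on an energy estimate, which also keeps the central path at a distance at least of order $\epsilon^2$ from the boundary. Both exponents are optimal. In particular, on one fixed problem no schedule of small barrier parameters and no damping makes the primal method faster than $k^{-2}$.

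**Résumé.** Nous montrons que les méthodes de points intérieurs atteignent un saut de dualité $O(k^{-2})$ en $k$ pas de Newton sur les problèmes convexes de commande optimale avec contraintes d'état et contraintes mixtes. Cette borne ne dépend pas du maillage, ne demande aucune convexité forte, et son exposant est optimal.

## 1. Introduction

The subject of this paper is the iteration complexity of IPMs for OCPs with pure state and mixed constraints. In finite dimensions, the basic theorem on IPMs states that a convex problem with a barrier of parameter $\nu$ is solved to accuracy $\epsilon$ in $O(\sqrt\nu\log(1/\epsilon))$ Newton steps [9]. For an OCP discretized on $N$ nodes, $\nu$ is proportional to $N$. The bound therefore degenerates under mesh refinement and says nothing about methods formulated in function space.

Convergence of the penalized solutions is studied in [3] for control constraints. In [6, 7], Malisani treats pure state and mixed constraints without strong convexity. His algorithms multiply $\epsilon$ by a decay ratio and solve a two-point boundary value problem for each value. The ratio is tuned by experiment in [7], and the number of Newton steps is not estimated. In [18], Weiser proves linear convergence of a short-step method, under a strengthened Legendre–Clebsch condition and without pure state constraints. In [14], Schiela proves that a path-following method converges in function space under state constraints. In [4], Kruse and Ulbrich obtain complexity estimates for elliptic problems after replacing the state constraint by a smoothed one. The complexity bounds of [5] assume a reverse Hölder inequality along the central path, and those of [2] assume lower bounds on the slacks. Semi-infinite linear programs are considered in [15, 17], with iteration bounds for some subclasses. In [11], a strongly convex variational problem is discretized with about $1/\epsilon$ nodes, which gives $O(\epsilon^{-1/2}\log(1/\epsilon))$ steps on that particular mesh.

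We prove that $O(\epsilon^{-1/2})$ Newton steps suffice, in function space and uniformly in the mesh, for convex OCPs with affine dynamics. State constraints of any order, singular arcs, chattering, and nonunique solutions or multipliers are all allowed. We also prove matching lower bounds. To our knowledge, no such upper or lower bound was known for the integral barrier with pure state constraints. The barrier is that of [7], except that the state constraints are also penalized at the two ends of the time interval. Nonconvex problems, which [7] allows, are not treated here.

The main tool is an inequality obtained by comparing a primal-dual point with its own translate in time. The idea comes from the method of difference quotients [10] and its variant for degenerate convex problems [13]. It shows that slacks and multipliers, measured in the metric of the barrier, change little over times much shorter than $\epsilon$. We prove that Newton's method preserves this property, which then replaces the missing self-concordance of the integral barrier. The lower bounds come from a layer of width $\epsilon$ that has to travel a distance $\sqrt\epsilon$. Earlier lower bounds, in terms of the number of constraints, are in [1, 12, 16]. Our first example is related to Powell's semi-infinite example [12], and counting the pieces of a curve near the central path is an idea used in [1].

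Section 2 states the problem and the results, and Section 3 collects preliminary estimates. Section 4 proves the energy estimate, and Section 5 the complexity bound. Section 6 treats the primal-dual methods. Section 7 proves the lower bounds and shows that the endpoint terms are needed.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $a\cdot b$ for the scalar product, and $K^*$ for the dual of a cone $K$. Primes and variable subscripts denote derivatives. For a barrier $F$ on $K$ and $s\in\operatorname{int}K$, we set $\|a\|_s^2=a\cdot F''(s)a$ and write $\|\cdot\|_s^*$ for the dual norm. The letter $C$ denotes positive constants that may change from line to line. They never depend on the mesh, on $\epsilon$, or on the iteration.

## 2. Problem statement and main results

### 2.1. Optimal control problem

The unknown is $z=(x,u)\in W^{1,\infty}([0,T];\mathbb R^n)\times L^\infty([0,T];\mathbb R^m)$, and the problem is

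$$
\begin{aligned}
&\min\ J(z):=\varphi(x(0),x(T))+\int_0^T\ell(t,z)\,dt,\\
&\dot x=f(t,z),\qquad e(x(0),x(T))=0,\\
&g(t,x)\in K_g,\qquad c(t,x,u)\in K_c,\qquad \chi(x(0),x(T))\in K_\chi .
\end{aligned}\tag{1}
$$

A trajectory is *admissible* if it satisfies the last two lines. Any of $e,g,c,\chi$ may be absent. Each cone is proper, that is, closed, convex, pointed and with nonempty interior. It carries a logarithmically homogeneous self-concordant barrier [9]. Ordinary inequalities correspond to the nonnegative orthant and $-\sum_i\log s_i$.

We gather the endpoint constraints at an additional index $\star$ and define the slacks

$$
s(t):=\big(g(t,x(t)),\,c(t,z(t))\big),\qquad
s(\star):=\big(\chi(x(0),x(T)),\,g(0,x(0)),\,g(T,x(T))\big).
$$

At a time $t$, $K$ denotes $K_g\times K_c$. At $\star$, it denotes $K_\chi\times K_g\times K_g$. In both cases $F$ is the sum of the barriers of the factors, and $\nu\ge1$ is an upper bound for its parameter.

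### 2.2. Main assumptions

**Assumption 1.** The maps $f,g,c$ are affine in $z$, and $e,\chi$ are affine. The functions $\ell(t,\cdot)$ and $\varphi$ are convex polynomials of degree at most two. All coefficients are $C^2$ in $t$, and the matrix $D:=c_u$ is constant.

**Assumption 2.** Some admissible trajectory $z^\circ$ with continuous control has $s^\circ(t)\in\operatorname{int}K$ for all $t\in[0,T]\cup\{\star\}$. The equations $e=0$ are not redundant: the affine map $(x(0),u)\mapsto e(x(0),x(T))$ defined by the dynamics is onto.

**Assumption 3.** There is $R$ such that $(g,c)(t,x,u)\in K$ implies $|u|\le R$, and such that every admissible trajectory has $|x(0)|\le R$.

**Assumption 4.** If $t\in\{0,T\}$ and $(g,c)(t,x,u)\in K$, then $c(t,x,\tilde u)\in\operatorname{int}K_c$ for some $\tilde u$.

Assumptions 2 and 3 imply that $D$ is injective. Assumption 4 concerns only the two end times, and it follows from Assumption 2 when $c$ does not depend on $x$.

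**Remark.** The conic form accommodates nonlinear convex constraints and costs. A closed convex set with nonempty interior and containing no line is a slice of a proper cone, and every proper cone has a barrier of the required kind [9]. A convex running cost can be replaced by an additional bounded control constrained to lie above its graph.

### 2.3. Penalized problem and first-order conditions

We treat Problem (1) and its Euler discretizations together.

- If $h=0$, then $\mathbb T=[0,T]$, $\int$ is the Lebesgue integral, and $\partial=d/dt$.
- If $h=T/N$, then $\mathbb T=\{0,h,\dots,T-h\}$, $\int v=h\sum_{t\in\mathbb T}v(t)$, and $\partial v(t)=(v(t+h)-v(t))/h$. The state and the adjoint state are also defined at $T$. Integrals that contain $\partial s$ or $\partial y$ omit the last node.

Problem (1) is read with these conventions, and $J_h^*$ is its optimal value. We give $\star$ mass one and put $\mathbb T_\star=\mathbb T\cup\{\star\}$. For slacks and multipliers, the norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ and the pairing $\langle y,s\rangle$ are taken over $\mathbb T_\star$.

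The penalized problem is to minimize $J+\epsilon B$ subject to the equality constraints, where

$$B(z):=\int F(s)+F(s(\star)).$$

Define the pre-Hamiltonian and the endpoint Lagrangian by

$$H(t,z,q,y):=\ell+q\cdot f-y\cdot(g,c),\qquad \mathcal L:=\varphi+\lambda\cdot e-y(\star)\cdot s(\star).$$

**Definition 1.** A *primal-dual point* is a solution $\omega=(z,p,\lambda,y)$ of the linear equations

$$
\begin{gathered}
\partial x=f(t,z),\qquad H_z\big(t,z(t),p(t+h),y(t)\big)=(-\partial p(t),0)\qquad(t\in\mathbb T),\\
e(x(0),x(T))=0,\qquad p(0)=-\mathcal L_{x(0)},\qquad p(T)=\mathcal L_{x(T)}.
\end{gathered}\tag{2}
$$

For $h=0$ we require $u,y\in C^1$, so that $x,p\in C^2$. The point is *interior* if $s\in\operatorname{int}K$ on $\mathbb T_\star$. It is *central* for $\epsilon$ if moreover $y=-\epsilon F'(s)$ on $\mathbb T_\star$.

### 2.4. Newton steps

We write $w=(s,y)$ and measure an increment $v=(a,b)$ of $w$ by

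$$|v|_s^2:=\|a\|_s^2+\epsilon^{-2}(\|b\|_s^*)^2 .$$

The *proximity* and the *energy* of an interior point are

$$d(t):=\big\|y(t)/\epsilon+F'(s(t))\big\|^*_{s(t)},\qquad E:=\epsilon\int|\partial w|_s^2 .$$

Implementations of IPMs differ in how they write the equation $y=-\epsilon F'(s)$ before linearizing it. The next definition covers them together.

**Definition 2.** A family of maps $\Phi_\epsilon(s,y)$, given for each of the two cones $K$, is a *centrality function* if there are $\rho_0,C_0>0$ with the following property. Let $\epsilon\in(0,1]$, $s\in\operatorname{int}K$ and $w_s=(s,-\epsilon F'(s))$. Then $\Phi_\epsilon$ is $C^2$ near the ball $\mathbb B_s=\{w:|w-w_s|_s\le\rho_0\}$, and there is an invertible matrix $L$ such that $\Psi=L\Phi_\epsilon$ satisfies

$$
\Psi(w_s)=0,\qquad \Psi'(w_s)(a,b)=F''(s)a+b/\epsilon,\qquad
\|\Psi''(w)[v,\tilde v]\|_s^*\le C_0|v|_s|\tilde v|_s\ \text{ on }\mathbb B_s .
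$$

The *Newton iterate* of $\omega$ is the primal-dual point $\omega_+$ such that

$$\Phi_\epsilon(w)+\Phi_\epsilon'(w)(w_+-w)=0\quad\text{on }\mathbb T_\star.\tag{3}$$

Computing $\omega_+$ amounts to solving one linear two-point boundary value problem. The *primal* choice $\Phi^{\rm P}_\epsilon(s,y)=F'(s)+y/\epsilon$ is a centrality function, with $L=I$, $\rho_0=1/2$ and $C_0=16$, by Lemma 1 below. For this choice, $z_+$ is the usual Newton iterate for $J+\epsilon B$.

### 2.5. Contribution of the paper

Assumptions 1–4 are in force throughout. The number $h_0>0$ depends only on the data.

**Theorem 1.** *For every mesh size $h\in[0,h_0]$ and every $\epsilon\in(0,1]$, there is a unique central point $\omega_\epsilon$, and its trajectory solves the penalized problem. It satisfies*

$$\|y\|_1\le C,\qquad\|y\|_\infty\le C/\epsilon,\qquad \operatorname{dist}(s(t),\operatorname{bd}K)\ge\epsilon^2/C\quad(t\in\mathbb T_\star).$$

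*If $h\le\epsilon/C$, its energy is at most $C$.*

Our main result is the following.

**Theorem 2.** *For every centrality function there is $\kappa>0$ with the following property. Let $h\in[0,h_0]$ and $\epsilon_0\in(0,1]$, and set*

$$\epsilon_k:=\big(\epsilon_0^{-1/2}+\kappa k\big)^{-2}.$$

*Start from the central point $\omega_0$ for $\epsilon_0$, and let $\omega_k$ be the Newton iterate of $\omega_{k-1}$ for the parameter $\epsilon_k$. Then every $\omega_k$ is well defined and interior, $y_k\in K^*$, and*

$$0\le J(z_k)-J_h^*\le\langle y_k,s_k\rangle\le\frac{2\nu(T+1)}{(\epsilon_0^{-1/2}+\kappa k)^2}.$$

Thus a decay ratio of about $1-2\kappa\sqrt{\epsilon_k}$ is always safe. The next theorem shows that the resulting rate cannot be improved. Products and inequalities in it are componentwise and pointwise.

**Theorem 3.** *Let $h=0$ and $\gamma\in(0,1]$. Consider the two linear problems of Sections 7.1 and 7.2. There are $C,\bar\epsilon>0$, depending only on $\gamma$, such that a method started at the central point for any $\epsilon_0\le\bar\epsilon$ satisfies*

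$$J(z_k)-J_0^*\ge\frac1{C(\epsilon_0^{-1/2}+k)^2}\quad\text{for all }k\tag{4}$$

*in each of the following cases.*

1. *(Primal method, first problem.) Each step is $\theta\in(0,1]$ times the Newton step for $J+\epsilon B$, with $\epsilon\in(0,\epsilon_0]$. Both numbers may be chosen arbitrarily at each step, provided that the iterates remain interior.*
2. *(Long-step primal-dual method, second problem.) The iterates are primal-dual points with $s>0$ and $sy\ge\gamma\mu>0$, where $\mu$ is the mean of the products $sy$. Each step satisfies $y\,\Delta s+s\,\Delta y=\theta(\epsilon-sy)$ for some $\theta\in(0,1]$ and $\epsilon\in[0,\mu]$.*
3. *(Methods of any order, second problem.) The trajectory $z_k$ is reached along a chain of polynomial arcs whose degrees add up to $k$. Each point of the chain is admissible and satisfies $\gamma s_\epsilon\le s\le s_\epsilon/\gamma$ for the central slack $s_\epsilon$ of some $\epsilon\in(0,\epsilon_0]$.*

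In particular, the primal algorithm with a fixed decay ratio cannot guarantee a bounded number of Newton steps per value of $\epsilon$. Theorem 3 makes no claim about other barriers, or about Fischer–Burmeister iterations that leave the admissible set.

## 3. Preliminary results

The first lemma is standard; see [9, Chapter 2] and [8, Chapter 4].

**Lemma 1.** *Let $s\in\operatorname{int}K$ and $r=\|\hat s-s\|_s$.*

1. *$-F'(s)\cdot s=\|s\|_s^2=(\|F'(s)\|_s^*)^2\le\nu$, and $|F'''(s)[a_1,a_2,a_3]|\le2\prod_i\|a_i\|_s$.*
2. *If $r<1$, then $\hat s\in\operatorname{int}K$, the norms $\|\cdot\|_s$ and $\|\cdot\|_{\hat s}$ differ by a factor at most $(1-r)^{-1}$, and $\|F'(\hat s)-F'(s)\|_s^*\le r/(1-r)$.*
3. *If $\hat s\in\operatorname{int}K$, then $(F'(\hat s)-F'(s))\cdot(\hat s-s)\ge r^2/(1+r)$.*
4. *If $\|b\|_s^*\le1$, then $-F'(s)+b\in K^*$.*

Since $K^*$ is pointed, $b_0\pm b\in K^*$ implies $|b|\le C|b_0|$. Item 4, duality and item 2 therefore give, for each of our cones,

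$$|b|\le C|F'(s)|\,\|b\|_s^*,\qquad \|a\|_s\le C|F'(s)|\,|a|,\qquad \operatorname{dist}(s,\operatorname{bd}K)\ge\frac1{C|F'(s)|}.\tag{5}$$

A *variation* is a solution $v=(\xi,\upsilon)$ of $\partial\xi=f_zv$. We write $e'v$ and $s'v$ for the corresponding increments of $e$ and $s$.

**Lemma 2.** *There are $h_0,r_0,R_0>0$ such that the following hold for $h\in[0,h_0]$.*

1. *Every vector $b$ equals $e'v$ for some variation with $\|v\|_\infty\le C|b|$.*
2. *Some admissible $z^\circ_h$ has $\operatorname{dist}(s_h^\circ,\operatorname{bd}K)\ge r_0$ on $\mathbb T_\star$.*
3. *Every admissible trajectory has $\|z\|_\infty\le R_0$.*
4. *If $t\in\{0,T-h\}$, $|x|\le R_0$ and $(g,c)(t,x,u)\in K$, then $K_c$ contains the ball of radius $r_0$ about $c(t,x,\tilde u)$ for some $|\tilde u|\le R$.*

*Proof.* See Appendix A. ∎

From now on, $h\le h_0$ and $\epsilon\le1$.

**Lemma 3.** *Let $\omega$ and $\tilde\omega$ be primal-dual points.*

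1. *$\langle\tilde y-y,\tilde s-s\rangle\ge0$, with equality if $J$ is affine. If $z$ is admissible and $\tilde w=w$, then $\tilde\omega=\omega$.*
2. *$|\lambda|+\|p\|_\infty+\int|\partial p|\le C(1+\|z\|_\infty+\|y\|_1)$.*
3. *If $s\in K$ and $y\in K^*$ on $\mathbb T_\star$, then $J(z)-J_h^*\le\langle y,s\rangle$ and $\|y\|_1\le C(1+\langle y,s\rangle)$.*

*Proof.* Integration or summation by parts in (2) gives, for every variation $v$,

$$J'(z)v+\lambda\cdot e'v=\langle y,s'v\rangle.\tag{6}$$

Subtracting the identities for $\tilde\omega$ and $\omega$, with $v=\tilde z-z$, gives $\langle\tilde y-y,\tilde s-s\rangle=J''[v,v]\ge0$. If $\tilde w=w$, the whole line $z+\mathbb Rv$ is admissible, so $v=0$ by Lemma 2(3). Then (6) and Lemma 2(1) determine $\lambda$, and (2) determines $p$.

The same two facts bound $\lambda$, and Grönwall's lemma gives item 2.

For admissible $\tilde z$, convexity and (6) give $J(\tilde z)-J(z)\ge\langle y,\tilde s-s\rangle\ge-\langle y,s\rangle$. Finally,
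$$r_0\|y\|_1\le\langle y,s_h^\circ\rangle=\langle y,s\rangle+J'(z)(z_h^\circ-z)\le\langle y,s\rangle+C.\qquad∎$$

The *size* of a primal-dual point is

$$S(\omega):=1+\|z\|_\infty+\|y\|_1+|y(0)|+|y(T-h)|.$$

The endpoint terms of the barrier serve to control the last two summands.

**Lemma 4.** *There is $\rho_1>0$ such that every interior point with $\|d\|_\infty\le\rho_1$ satisfies*

$$y\in K^*,\qquad y\cdot s\le2\nu\epsilon,\qquad\tfrac12\epsilon|F'(s)|\le|y|\le2\epsilon|F'(s)|\quad\text{on }\mathbb T_\star,\tag{7}$$

*and $\|y\|_1\le C$. If moreover $h\le\rho_1\epsilon$, then $S(\omega)\le C$.*

*Proof.* For small $\rho_1$, Lemma 1 and (5) give (7), both for $K$ and for each of its factors. Lemmas 2 and 3 then bound $\|z\|_\infty$, $\|y\|_1$ and $\|p\|_\infty$.

In particular $|y(\star)|\le C$. Hence the barrier $F_g$ of $K_g$ satisfies $|F_g'|\le C/\epsilon$ at $g(0,x(0))$ and at $g(T,x(T))$. By (5), the point $g(T-h,x(T-h))$ is at local distance at most $Ch/\epsilon$ from $g(T,x(T))$. This is at most $1/2$ if $\rho_1$ is small. Lemma 1(2) and (5) then give $|F'_g|\le C/\epsilon$ at that point too. So the component $y_g$ of $y$ is bounded at $t=0$ and at $t=T-h$.

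At these two times, $H_u=0$ shows that $D^\top y_c$ is bounded. With $\tilde u$ from Lemma 2(4),
$$r_0|y_c|\le y_c\cdot c(t,x,\tilde u)=y_c\cdot c(t,x,u)+D^\top y_c\cdot(\tilde u-u)\le C.\qquad∎$$

**Lemma 5.** *Let $\omega$ be interior, let $0<\tau\le T/2$ with $h\le\tau$, and suppose that $\tau\int\|\partial s\|_s^2\le1/4$. Every $t\in\mathbb T$ lies in an interval $I$ of $\mathbb T$ with measure at least $\tau$ and diameter at most $\tau$. Over $I$, the local norms vary by a factor at most $2$, and $|F'(s)|$ by a factor at most $C$.*

*Proof.* For $h>0$, take $\lfloor\tau/h\rfloor+1$ consecutive nodes. By the Cauchy–Schwarz inequality, the local lengths $r_j$ of the increments of $s$ over $I$ add up to at most $1/2$. Hence $\prod_j(1-r_j)\ge1/2$, and Lemma 1(2) compares the norms. It also shows that $F'(s)$ varies by at most $2$ in any of the dual norms, so (5) applies. For $h=0$, take an interval of length $\tau$ and pass to the limit along finer and finer partitions. ∎

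## 4. Energy estimate and existence of the central path

### 4.1. A time-shift inequality

The next inequality uses only the linear equations (2), with no sign condition on $s$ or $y$. It will therefore apply to a Newton iterate before we know that the iterate is interior.

**Lemma 6.** *Every primal-dual point satisfies*
$$-\int\partial y\cdot\partial s\le C\,S(\omega)^2 .$$

*Proof.* Write $S=S(\omega)$ and $q(t)=p(t+h)$. If $h>0$, let $l=h$ and use the grid $\mathbb T$. If $h=0$, use a uniform grid of $[0,T]$ with step $l$, which will tend to zero. Let $t$ and $\hat t=t+l$ be consecutive nodes. A hat marks a value at $\hat t$. The symbol $\delta$ denotes the increment of a function from $t$ to $\hat t$ in its explicit time argument only.

The function $H(t,\cdot,q,y)$ is convex, and its gradient at $z$ is $(-\partial p,0)$. The same holds at $\hat t$. Adding the two gradient inequalities gives

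$$H(t,\hat z,q,y)-H(t,z,q,y)+H(\hat t,z,\hat q,\hat y)-H(\hat t,\hat z,\hat q,\hat y)\ge(\partial\hat p-\partial p)\cdot(\hat x-x).$$

Now $H$ is affine in $(q,y)$, with $H_q=\partial x$ and $H_y=-s$ along $\omega$. The inequality thus reads

$$(\hat y-y)\cdot(\hat s-s)\ge\mathcal A+\mathcal R,\tag{8}$$

where

$$\mathcal A=(\partial\hat p-\partial p)\cdot(\hat x-x)+(\hat q-q)\cdot(\partial\hat x-\partial x),\qquad
\mathcal R=\delta H(\hat z,q,y)-\delta H(z,\hat q,\hat y).$$

If $h>0$, then $\hat x-x=l\,\partial x$ and $\hat q-q=l\,\partial\hat p$, so that

$$\mathcal A=l\,(\partial\hat p\cdot\partial\hat x-\partial p\cdot\partial x).$$

If $h=0$, this holds up to $O(l^3)$, because $x,p\in C^2$. The sum over the grid telescopes. At the two end nodes, $|\partial x|+|\partial p|\le CS$ by (2) and Lemma 3(2). Hence $|\sum\mathcal A|\le ClS^2$, up to $O(l^2)$ if $h=0$.

To estimate $\mathcal R$, put $G=\ell+q\cdot f+y\cdot(g,c)$. Since $D$ is constant, $\delta s:=\delta(g,c)$ is a function of $x$ alone. Expanding both sides shows that

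$$
\mathcal R=\big[\delta G(\hat z,\hat q,\hat y)-\delta G(z,q,y)\big]
-(\hat q-q)\cdot\big(\delta f(\hat z)+\delta f(z)\big)
-(y+\hat y)\cdot\big(\delta s(\hat x)-\delta s(x)\big).
$$

The last two terms are bounded by $ClS|\hat q-q|$ and $Cl^2S(|y|+|\hat y|)$. We sum the bracket by parts. This leaves two end terms, each at most $ClS^2$. It also leaves, at each inner node, a second difference of $G$ in its explicit time argument, which is at most $Cl^2S(S+|y|)$. By Lemma 3(2),

$$\Big|\sum\mathcal R\Big|\le ClS\Big(S+l\sum|y|\Big).$$

Sum (8), divide by $l$, and let $l\to0$ if $h=0$. ∎

### 4.2. Proof of Theorem 1

Two central points for the same $\epsilon$ have the same slacks, by Lemmas 3(1) and 1(3). Hence they coincide. A central trajectory minimizes $J+\epsilon B$, by (6) and convexity. Lemma 4 gives $\|y\|_1\le C$.

*The case $h>0$.* The admissible set is compact and contains $z_h^\circ$, and $B$ tends to infinity when a slack approaches $\operatorname{bd}K$. So the penalized problem has an interior solution, and Lagrange's rule gives a central point.

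Suppose that $h\le\rho_1\epsilon$, and let $r(t)=\|s(t+h)-s(t)\|_{s(t)}$. Lemmas 1(3), 4 and 6 give

$$\frac\epsilon h\sum\frac{r^2}{1+r}\le-\int\partial y\cdot\partial s\le C.$$

If $h\le\epsilon/C$ with $C$ large, every $r$ is at most $1/2$. Lemma 1(2) then gives $E\le5(\epsilon/h)\sum r^2\le C$.

Now take $\tau=\epsilon/C$ with $C$ large. If $h>\tau$, then $|y(t)|\le\|y\|_1/\tau$ on $\mathbb T$. If $h\le\tau$, Lemma 5 gives $|y(t)|\le C\|y\|_1/\tau$. Also $|y(\star)|\le\|y\|_1$. In all cases $\|y\|_\infty\le C/\epsilon$, so $|F'(s)|\le C/\epsilon^2$. The distance bound follows from (5).

*The case $h=0$.* Fix $\epsilon$, and interpolate the discrete central points linearly as the mesh size tends to zero. Their slacks stay in a compact subset of $\operatorname{int}K$, and the energy bound makes them equicontinuous. The functions $x,p$ are uniformly bounded and Lipschitz, and $\lambda$ is bounded. The controls are bounded, and they are equicontinuous because $D$ is injective.

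A subsequence therefore converges uniformly to a solution of (2) with $y=-\epsilon F'(s)$, $x,p\in C^1$ and $u\in C^0$. The pointwise bounds pass to the limit. After substituting $y=-\epsilon F'(s)$, the equation $H_u=0$ has the positive definite derivative $\ell_{uu}+\epsilon D^\top F_c''D$ with respect to $u$. The implicit function theorem gives $u,y\in C^1$. Finally $\dot y=-\epsilon F''(s)\dot s$, so $E=-2\int\dot y\cdot\dot s\le C$ by Lemmas 4 and 6. ∎

## 5. Proof of Theorem 2

We will choose a small constant $\eta>0$ and a large constant $\bar E\ge1$. In this section, the constants $C$ and all smallness conditions on $\eta$ are independent of $\bar E$, and $C$ is independent of $\eta$. Set

$$\tau:=\eta^2\epsilon/\bar E .$$

For $\vartheta\in\{\frac12,1\}$, let $\mathcal N(\epsilon,\vartheta)$ be the set of interior primal-dual points such that

$$\|d\|_\infty\le\vartheta\eta,\qquad\|d\|_2\le\vartheta\eta\sqrt\tau,\qquad\text{and}\quad E\le\vartheta\bar E\ \text{ if }h\le\tau.$$

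By Theorem 1, $\omega_\epsilon\in\mathcal N(\epsilon,\frac12)$ when $\eta$ is small and $\bar E$ is large. Let $\omega\in\mathcal N(\epsilon,1)$. We show the following.

- The Newton step exists and is small in $L^2$ (Section 5.1).
- It is small in $L^\infty$ and preserves the energy bound (Section 5.2).
- It lands in $\mathcal N(\epsilon,\frac12)$ (Section 5.3).
- The resulting margin allows $\epsilon$ to decrease (Section 5.4).

### 5.1. Existence and $L^2$ estimate of the Newton step

Decrease $\rho_0$ so that $\rho_0\le1/2$ and $C_0\rho_0\le1/2$. For $v=(a,b)$ and $\tilde w\in\mathbb B_s$, Definition 2 gives

$$|v|_s^2+\frac{2a\cdot b}\epsilon=\big(\|F''(s)a+b/\epsilon\|_s^*\big)^2\le\big(\|\Psi'(\tilde w)v\|_s^*+\tfrac12|v|_s\big)^2 .$$

It follows that

$$|v|_s^2+\frac{4a\cdot b}\epsilon\le4\big(\|\Psi'(\tilde w)v\|_s^*\big)^2.\tag{9}$$

For $\eta\le\rho_0$ we may take $\tilde w=w(t)$. The choice $a=0$ shows that the derivative of $\Phi_\epsilon$ with respect to $y$ is invertible. So (3) reads $y_+=b_0(t)-W(t)s_+$, and the choice $b=-Wa$ shows that $a\cdot Wa>0$ for $a\ne0$.

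Since $D$ is injective, the equation $H_u=0$ now determines $u_+$ from $(x_+,p_+)$. The coefficients are $C^1$ when $h=0$. What remains is a square linear boundary value problem for $(x_+,p_+,\lambda_+)$. A solution of its homogeneous version can be added to $\omega$ to give a primal-dual point. Integrating (9) over $\mathbb T_\star$ and using Lemma 3(1) shows that such a solution is zero. Hence $\omega_+$ exists and is unique.

Put $\Delta=w_+-w$. Then $\|\Psi'(w)\Delta\|_s^*=\|\Psi(w)\|_s^*\le2d$. By (9) and Lemma 3(1),

$$\big\||\Delta|_s\big\|_2\le4\|d\|_2\le4\eta\sqrt\tau.\tag{10}$$

### 5.2. Uniform estimate and propagation of the energy bound

Let $M=\sup_{\mathbb T_\star}|\Delta|_s$, which is finite. We claim that

$$M\le C\eta.\tag{11}$$

By (10), $|\Delta|_s\le4\eta$ at every point of mass at least $\tau$. This covers $\star$, and it proves the claim when $h>\tau$.

Assume now that $h\le\tau$. For small $\eta$, Lemma 4 gives $S(\omega)\le C$. The trajectory $z+(z_+-z)/(1+M)$ is admissible by Lemma 1(2), hence bounded by $R_0$. Moreover, $|y_+-y|\le CM|y|$ by (5) and (7). Therefore

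$$S(\omega_+)\le C(1+M).\tag{12}$$

Fix $t$, and let $\Psi$ be the map that Definition 2 attaches to $s(t)$. It is a constant invertible matrix times $\Phi_\epsilon$, so (3) holds with this same $\Psi$ at neighboring times. If $h=0$, differentiating (3) gives

$$\Psi'(w)\,\partial w_+=-\Psi''(w)[\partial w,\Delta].$$

If $h>0$, let $\hat w=w(t+h)$. The energy bound gives $|\hat w-w|_s^2\le h\bar E/\epsilon\le\eta^2$, so $\hat w\in\mathbb B_s$ when $2\eta\le\rho_0$. Subtracting (3) at $t$ from (3) at $t+h$ gives

$$h\,\Psi'(\hat w)\,\partial w_+=-\big[\Psi'(\hat w)-\Psi'(w)\big]\Delta-\big[\Psi(\hat w)-\Psi(w)-\Psi'(\hat w)(\hat w-w)\big].$$

In both cases,

$$\|\Psi'(w(t+h))\,\partial w_+\|_s^*\le C_0(M+\eta)\,|\partial w|_s .$$

Let $E_+=\epsilon\int|\partial w_+|_s^2$, measured in the norms of the old slack $s$. Apply (9) to $v=\partial w_+$ and integrate. Lemma 6 for $\omega_+$, together with (12), yields

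$$E_+\le-4\int\partial s_+\cdot\partial y_++4C_0^2(M+\eta)^2\bar E\le C(1+M)^2+C(M+\eta)^2\bar E.\tag{13}$$

In particular, $E_+\le C(1+M)^2\bar E$.

Since $\tau\int\|\partial s\|_s^2\le\eta^2$, Lemma 5 applies for small $\eta$. Let $I$ be its interval around $t$. By (10), $|\Delta|_s\le4\eta$ at some point of $I$. Integrating $\partial\Delta$ from that point to $t$ and using the Cauchy–Schwarz inequality, we get

$$|\Delta(t)|_{s(t)}\le8\eta+2\sqrt{\tau/\epsilon}\,\big(\sqrt{\bar E}+\sqrt{E_+}\big)\le C\eta(1+M).$$

Thus $M\le C\eta(1+M)$, which proves (11) for small $\eta$.

In both regimes we may now assume $M\le1/2$. Then $\omega_+$ is interior, and the local norms at $s$ and $s_+$ differ by a factor at most $2$. If $h\le\tau$, the energy of $\omega_+$ is therefore at most $4E_+\le C+C\eta^2\bar E$, by (11) and (13). This is at most $\bar E/2$ when $\eta$ is small and $\bar E$ is large.

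### 5.3. Return to the central path

For small $\eta$ we have $w_+\in\mathbb B_s$. Taylor's formula and (3) give $\|\Psi(w_+)\|_s^*\le C|\Delta|_s^2$. The maps $\Psi$ and $\Phi^{\rm P}_\epsilon$ have the same value and the same derivative at $w_s$, and both have bounded second derivatives on $\mathbb B_s$. Since $|w_+-w_s|_s\le d+|\Delta|_s$, the proximity of $\omega_+$ satisfies

$$d_+\le2\|\Phi_\epsilon^{\rm P}(w_+)\|_s^*\le C(d+|\Delta|_s)^2 .$$

By (10) and (11), $\|d_+\|_\infty\le C\eta^2$ and $\|d_+\|_2\le C\eta^2\sqrt\tau$. Hence $\omega_+\in\mathcal N(\epsilon,\frac12)$ for small $\eta$. We now fix $\eta\le1$ and $\bar E$.

### 5.4. Decrease of the barrier parameter

Set

$$\kappa:=\frac{\eta^2}{12\sqrt{\nu(T+1)\bar E}},\qquad\tilde\epsilon:=\frac\epsilon{(1+\kappa\sqrt\epsilon)^2}.$$

Then $\epsilon/\tilde\epsilon\le1+3\kappa\sqrt\epsilon\le5/4$. Take a point of $\mathcal N(\epsilon,\frac12)$, and mark with a tilde the quantities computed with $\tilde\epsilon$. Lemma 1(1) gives $\tilde d\le\frac54d+3\kappa\sqrt{\nu\epsilon}$. Therefore

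$$\|\tilde d\|_\infty\le\tfrac78\eta,\qquad\|\tilde d\|_2\le\tfrac78\eta\sqrt\tau\le\eta\sqrt{\tilde\tau}.$$

Moreover $\tilde E\le\frac54E$, and $h\le\tilde\tau$ implies $h\le\tau$. So $\mathcal N(\epsilon,\frac12)\subset\mathcal N(\tilde\epsilon,1)$.

If $\epsilon=\epsilon_k$, then $\tilde\epsilon=\epsilon_{k+1}$. By induction, $\omega_k\in\mathcal N(\epsilon_k,\frac12)$ for all $k$. Lemmas 4 and 3(3) give the bound on the gap. ∎

## 6. Primal-dual complexity

**Corollary.** *Suppose that all cones are orthants with the logarithmic barrier. Then Theorem 2 applies to the primal-dual function and to the Fischer–Burmeister function used in [7], defined componentwise by*

$$\Phi^{\rm PD}_\epsilon(s,y)=sy-\epsilon,\qquad\Phi_\epsilon^{\rm FB}(s,y)=s+y-\sqrt{s^2+y^2+2\epsilon}.$$

*Proof.* It suffices to check Definition 2 for one component, with $\rho_0=1/2$. Write a point of $\mathbb B_s$ as $(s(1+\alpha),\epsilon(1+\beta)/s)$. The norm $|\cdot|_s$ is then the Euclidean norm in $(\alpha,\beta)$, and $\|b\|_s^*=s|b|$. So we need a multiple of $\Phi_\epsilon$ that equals $\alpha+\beta$ to first order and has uniformly bounded second derivatives.

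For the first function, $\Phi^{\rm PD}_\epsilon/\epsilon=\alpha+\beta+\alpha\beta$. For the second, put $\varrho=s/(s+\epsilon/s)$. Then

$$
\frac{s+\epsilon/s}\epsilon\,\Phi^{\rm FB}_\epsilon=
\frac{2(\alpha+\beta+\alpha\beta)}{1+\varrho\alpha+(1-\varrho)\beta+\sqrt{\varrho^2(1+\alpha)^2+(1-\varrho)^2(1+\beta)^2+2\varrho(1-\varrho)}}.
$$

The denominator equals $2$ at $\alpha=\beta=0$. It is smooth and positive on the compact set $|\alpha|,|\beta|\le1/2$, $\varrho\in[0,1]$. ∎

## 7. Examples

Sections 7.1 and 7.2 prove Theorem 3. Their time interval is $[-1,1]$, and $\epsilon_0$ is assumed small throughout.

### 7.1. A moving touch point

#### 7.1.1. Problem presentation

The state obeys $\ddot q=2$, and we optimize over its initial position and velocity. Thus $q(t)=t^2-2at+b$, where $a,b$ are affine functions of the initial state. The problem is

$$\min b\quad\text{subject to}\quad q(t)\ge0\ \text{ on }[-1,1],\qquad\chi=(a,1-b)\ge0 .$$

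Assumptions 1–4 hold, $J_0^*=0$, and admissible points have $a\in[0,1]$. Put $v=b-a^2=\min q$ and $r=\sqrt v$. Explicit integration gives

$$\int_{-1}^1\log q\,dt=2\pi r+\sum_{l=1\pm a}\Big[l\log(l^2+v)-2l-2r\arctan\frac rl\Big].$$

Hence $B=-2\pi\sqrt v-\log a+A(a,v)$, where $A$ is analytic near $(0,0)$.

At the central point, $b\le C\epsilon$ by Lemma 3(3). Stationarity reads $1/\epsilon=\pi/r+O(1)$ and $2a/\epsilon=1/a+O(1)$. Thus

$$r\sim\pi\epsilon,\qquad a^2\sim\epsilon/2\qquad(\epsilon\to0).$$

In particular $\min q\sim\pi^2\epsilon^2$, so the distance bound of Theorem 1 is optimal.

#### 7.1.2. Proof of Theorem 3(1)

Let $Q=r/(2\pi a^2)$. We show that the conditions

$$Q\le8,\qquad a\le2\sqrt{\epsilon_0}\tag{14}$$

are preserved by every step. They hold initially, since $Q\to1$ on the central path.

Assume (14), and let $(\Delta a,\Delta b)$ be a step with parameters $\epsilon$ and $\theta$. Put $X=\Delta a$ and $Y=\Delta b-2a\Delta a$, so that $v_+=v+Y-X^2$. The second derivative of $B$ along the step is

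$$(B_{aa}-2B_v)X^2+2B_{av}XY+B_{vv}Y^2 .$$

The damped Newton equations are therefore

$$
\begin{aligned}
\Big(\frac{2\pi}r+\frac1{a^2}+O(1)\Big)X+O(1)Y&=\theta\Big(\frac1a-\frac{2a}\epsilon+O(1)\Big),\\
O(1)X+\Big(\frac\pi{2r^3}+O(1)\Big)Y&=\theta\Big(\frac\pi r-\frac1\epsilon+O(1)\Big).
\end{aligned}
$$

The $O(1)$ terms involve only derivatives of $A$. Set $\xi=X/a$, $\zeta=Y/(2r^2)$ and $\psi=\theta r/(\pi\epsilon)$. Multiplying the two equations by $r/(2\pi a)$ and $r/\pi$ gives

$$
\begin{aligned}
(1+Q+O(Qa))\xi+O(Qa)\zeta&=\theta Q(1+O(a))-\psi,\\
O(a)\xi+(1+O(a))\zeta&=\theta(1+O(a))-\psi .
\end{aligned}
$$

Hence $|\xi|+|\zeta|=O(\theta+\psi)$, and

$$(1+Q)\xi=\theta Q(1+O(a))-\psi(1+O(a)),\qquad\zeta=\theta(1+O(a))-\psi(1+O(a)).\tag{15}$$

In particular $\zeta\le3/2$. The new point has $a_+=a(1+\xi)$ and $r_+^2=r^2(1+2\zeta)-a^2\xi^2$. It is interior, so $r_+^2>0$. Consequently

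$$|\xi|\le2r/a\le32\pi a\le\tfrac14,\qquad r_+\le r\min(2,e^\zeta).$$

If $Q\le2$, then $Q_+\le2Q/(3/4)^2\le8$. If $2\le Q\le8$, then (15) and $\xi^2=O(a)(\theta+\psi)$ give

$$\log\frac{Q_+}Q\le\zeta-2\xi+2\xi^2=(\theta+\psi)\Big(\frac{1-Q}{1+Q}+O(a)\Big)\le0 .$$

By (15), $\xi>0$ requires $\psi\le2\theta Q$, that is, $a^2\le\epsilon\le\epsilon_0$. So $a_+\le2\sqrt{\epsilon_0}$ in every case, and (14) is preserved.

Finally, $1/a_+\le(1+2|\xi|)/a\le1/a+64\pi$. Since $a_0\ge\sqrt{\epsilon_0}/2$,
$$J(z_k)\ge a_k^2\ge\big(2\epsilon_0^{-1/2}+64\pi k\big)^{-2}.\qquad∎$$

### 7.2. A moving switch

#### 7.2.1. Problem presentation

Consider

$$\min\int_{-1}^1tu\,dt,\qquad\dot x=u,\quad x(-1)=0,\quad|u|\le1,\quad a:=x(1)\ge0 .$$

Assumptions 1–4 hold and $J_0^*=-1$. The slacks are $s_1=1+u$, $s_2=1-u$ and $s(\star)=a$. With $\sigma=y(\star)$, equations (2) give

$$y_1(t)-y_2(t)=t-\sigma.\tag{16}$$

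The mean product is $\mu=\langle y,s\rangle/5$, and $\langle y,s\rangle=J+\int(y_1+y_2)$.

Suppose that $s,y\ge0$. From $\int(t-a/2)u\ge-\int|t-a/2|$ we get

$$J+1\ge a^2/4.\tag{17}$$

From (16) we get $\int(y_1+y_2)\ge1+\min(\sigma,1)^2$. So $a^2/4+\min(\sigma,1)^2\le5\mu$. If also $a\sigma\ge\gamma\mu$ and $\mu<1/5$, it follows that

$$\sqrt\mu/C\le a,\sigma\le C\sqrt\mu.\tag{18}$$

Here and in the rest of Section 7.2, $C$ depends only on $\gamma$.

#### 7.2.2. Proof of Theorem 3(2)

Consider one step. For any slack and its multiplier, write $\varpi=sy$, $\alpha=\Delta s/s$ and $\beta=\Delta y/y$. Then

$$\alpha+\beta=\theta(\epsilon/\varpi-1),\qquad\varpi_+=\varpi(1+\alpha)(1+\beta).$$

Since $\alpha,\beta>-1$ and $\epsilon/\varpi\le1/\gamma$, we have $|\alpha|,|\beta|\le1/\gamma$.

Lemma 3(1) gives $\langle\Delta y,\Delta s\rangle=0$, which has two consequences. First, $\mu_+=\mu-\theta(\mu-\epsilon)\le\mu$. Second, the integral of $\varpi(\alpha^2+\beta^2)$ over all components and over $\mathbb T_\star$ equals that of $\theta^2(\epsilon-\varpi)^2/\varpi$, which is at most $C\theta^2\mu$. Hence $|\alpha_\star|+|\beta_\star|\le C\theta$.

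Let $P$ be the supremum of all the products. At $t=\sigma$ we have $y_1=y_2\le P$, because one of the two slacks is at least $1$. By (16), we also have $\min(s_1,s_2)\le\min(1,P/|t-\sigma|)$ for all $t$. The bounds on $\alpha,\beta$ then give, for $P\le1/2$,

$$|\Delta\sigma|\le CP,\qquad|\Delta a|\le\int|\Delta u|\le CP\log(1/P).\tag{19}$$

Let $\Gamma=16/\gamma^2$. We prove by induction that, for a suitable $C_1$,

$$P/\varpi_\star\le\Gamma\exp\big(C_1(\epsilon_0^{1/3}-\mu^{1/3})\big).\tag{20}$$

This holds at the start, where $P=\varpi_\star=\mu=\epsilon_0$. For small $\epsilon_0$ the right side is at most $2\Gamma$, so (20) gives $P\le10\Gamma\mu$. Then (18) and (19) give $|\alpha_\star|,|\beta_\star|\le\mu^{1/3}$. In particular $\varpi_{\star+}\ge\varpi_\star/2$.

A product with $\varpi\le2\varpi_\star$ satisfies $\varpi_+\le8\varpi_\star/\gamma^2\le\Gamma\varpi_{\star+}$. A product with $\varpi>2\varpi_\star$ satisfies

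$$\log\frac{\varpi_+}{\varpi_{\star+}}-\log\frac\varpi{\varpi_\star}\le(\alpha+\beta)-(\alpha_\star+\beta_\star)+\alpha_\star^2+\beta_\star^2\le-\frac{\theta\epsilon}{2\varpi_\star}+C\theta\mu^{1/3}.$$

If $\epsilon\ge\mu/2$, the right side is negative, because $\varpi_\star\le5\mu$. Otherwise $\theta\le2(\mu-\mu_+)/\mu$, and the right side is at most $6C(\mu^{1/3}-\mu_+^{1/3})$. This proves (20) with $C_1=6C$.

By (18)–(20), $|\Delta\sigma|\le C\sigma^2$, so $1/\sigma_+\le1/\sigma+C$. Together with (17) and (18), this gives (4). ∎

#### 7.2.3. Proof of Theorem 3(3)

Let $\sigma_\epsilon$ be the value of $\sigma$ at the central point for $\epsilon$. By (18), it is comparable to $\sqrt\epsilon$. By (16), a trajectory with $s\le s_\epsilon/\gamma$ satisfies

$$u(t)\ge\tfrac12\ \text{ for }t\le\sigma_\epsilon-2\epsilon/\gamma,\qquad u(t)\le-\tfrac12\ \text{ for }t\ge\sigma_\epsilon+2\epsilon/\gamma.\tag{21}$$

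Parametrize an arc of degree $j$ by the cosine of an angle in $[0,\pi]$. For each $t$, the value $u(t)$ is then a trigonometric polynomial of degree at most $j$, bounded by $1$. By Bernstein's inequality, its derivative is bounded by $j$. We can thus cut the arc into $4j$ pieces, along each of which every $u(t)$ changes by at most $\pi/4<1$.

Let $\epsilon$ and $\tilde\epsilon$ be the parameters attached to the two ends of a piece. By (21),

$$|\sigma_\epsilon-\sigma_{\tilde\epsilon}|\le2(\epsilon+\tilde\epsilon)/\gamma\le C\max(\sigma_\epsilon,\sigma_{\tilde\epsilon})^2 .$$

So $1/\sigma_\epsilon$ increases by at most $C$ on each of the $4k$ pieces. At the end of the chain, $a\ge\gamma s_\epsilon(\star)\ge\sigma_\epsilon/C$, and (17) gives (4). ∎

### 7.3. The endpoint terms are needed

On $[0,1]$, let $\ddot x=0$ and $x(0)=0$, so that $x(t)=at$. Minimize $-a$ subject to $x(t)\le1$ and $\chi=a\ge0$. If the state constraint is penalized only through the integral, the penalized cost is

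$$-a-\epsilon\log a-\epsilon\int_0^1\log(1-at)\,dt .$$

Its minimizer lies in $(0,1)$ and satisfies

$$1\le1+\frac\epsilon a=\epsilon\int_0^1\frac{t\,dt}{1-at}\le\min\Big(\frac\epsilon{1-a},\ \frac\epsilon a\log\frac1{1-a}\Big).$$

Hence $a\ge1-\epsilon$, and the final slack satisfies $1-a\le e^{1-1/\epsilon}$. Without the endpoint terms, Theorem 1 therefore fails. Moreover, a method that at most halves each slack per step, as in Section 5, needs at least of order $1/\epsilon$ steps to reach this point from a fixed start.

## Appendix A. Proof of Lemma 2

*Item 1.* By Assumption 2 and density, there are finitely many continuous-time variations with continuous controls whose images under $e'$ form a basis. Their Euler approximations converge uniformly. For small $h$, the images of these approximations still form a basis, with uniformly bounded inverse matrix.

*Item 2.* Apply Euler's scheme with the control and the initial state of $z^\circ$. The result converges uniformly to $z^\circ$, so its residual in $e=0$ tends to zero. Remove this residual by item 1. The slacks remain uniformly interior for small $h$.

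*Item 3.* The controls are bounded by $R$, so by Grönwall's lemma it suffices to bound $x(0)$. For $h=0$, this is Assumption 3. Suppose that admissible trajectories $z_j$ on meshes $h_j\to0$ had $|x_j(0)|\to\infty$. A subsequence of $z_j/|x_j(0)|$ would converge uniformly to a variation $v=(\xi,0)$ with $|\xi(0)|=1$, $e'v=0$, and $s'v\in K$ on $[0,T]\cup\{\star\}$. The half-line $z^\circ+\mathbb R_+v$ would then be admissible, contrary to Assumption 3.

*Item 4.* Otherwise, there are points $(t_j,x_j,u_j)$ that violate the claim for radii and mesh sizes tending to zero. They are bounded, so a subsequence converges to some $(t,x,u)$ with $t\in\{0,T\}$ and $(g,c)(t,x,u)\in K$. Take $\tilde u$ from Assumption 4. It satisfies $|\tilde u|\le R$ by Assumption 3. By continuity, $K_c$ contains a ball of fixed radius about $c(t_j,x_j,\tilde u)$ for large $j$, a contradiction. ∎
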